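# Persistent Label Noise Makes Near-optimal Active Learning of Linear Separators NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

With noise-free labels, linear separators can be learned on any pool in polynomial time, at a label cost within a factor $O(d\log(2/\gamma))$ of the optimal policy. Here $d$ is the dimension and $\gamma$ is the margin. Chen & Krause (2013) proposed a sampling heuristic that extends this approach to randomly flipped labels.

We prove that, unless NP = RP, no polynomial-time algorithm has a comparable worst-case guarantee when the flips are *persistent*, so that asking again returns the same label. Fix any noise rate in $(0,1/2)$ and any $\delta>0$. There are pools of $n$ examples for which the dimension, the inverse margin and the optimal cost of labeling all but $n^\delta$ examples correctly are at most $n^\delta$, yet polynomial-time learners need $n^{1-\delta}$ labels. Under the randomized Exponential Time Hypothesis, the gap is $\mathrm{polylog}(n)$ against $n/\mathrm{polylog}(n)$. We determine, up to a constant factor, how many independent annotations per example remove this obstacle. Finally, if one-way functions exist, the noisy posterior cannot be sampled efficiently after some adaptively chosen queries, even with a correctly specified Gaussian prior.

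## 1. Introduction

An active learner is useful when it can find the few labels that matter at a reasonable computational cost. Greedy policies compete with the optimal policy, both one query at a time (Dasgupta, 2004) and in batches (Chen & Krause, 2013). Their running time, however, grows with the number of hypotheses, which for linear separators is exponential in the dimension.

Without noise, convexity solves this problem. The separators consistent with the labels form a convex set, and a random walk can sample from it. Gonen et al. (2013) use this to obtain an efficient competitive learner for every pool. Chen & Krause (2013) adapt the walk to labels flipped with probability $\varepsilon$, by discounting a separator by $\varepsilon/(1-\varepsilon)$ for each mistake. Their algorithm performs well in experiments, but this extension has no guarantee.

There is good reason to expect one. Linear separators can be learned *passively* in polynomial time under random flips (Blum et al., 1998). Thus neither random noise nor near-optimal selection is an obstacle by itself.

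This paper shows that the combination is intractable. On worst-case pools and at high accuracy, an efficient learner can save almost nothing, even when the optimal policy saves exponentially. Our contributions are:

- a proof that, under persistent random noise, no polynomial-time learner has label cost $n^{1-\delta}\,\mathrm{poly}(d,1/\gamma,OPT)$ on all pools, unless NP = RP;
- matching logarithmic bounds on the number of independent annotations per example that restores tractability; and
- a proof, assuming one-way functions, that no efficient sampler for the noisy posterior works for all efficient query rules.

## 2. Problem Statement and Applications

### 2.1. Motivating applications

**Annotation with limited redundancy.** A crowdsourcing platform assigns each example to a few workers, and a medical study may have a single expert. An assay may consume its specimen. In these settings an error cannot be removed by repeating the query, and the learner must rely on other examples.

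**Bayesian batch selection.** Practical batch methods score candidates using separators drawn from the posterior. Under a Gaussian prior, this posterior is log-concave for noise-free, logistic and probit labels. For random flips it is not, so the usual mixing guarantees do not apply.

### 2.2. General Problem Statement

A *pool* is a list $\mathbf x_1,\dots,\mathbf x_n$ of rational vectors in the unit ball of $\mathbb R^d$. A *target* is a nonzero $w\in\mathbb R^d$. The true label of $\mathbf x_i$ is $+1$ if $\langle w,\mathbf x_i\rangle>0$ and $-1$ otherwise. The *margin* of $w$ is $\min_i|\langle w,\mathbf x_i\rangle|/\|w\|_2$.

Fix a known rational $\varepsilon\in(0,1/2)$. Each example carries $r$ *votes*, each equal to its true label flipped independently with probability $\varepsilon$. A query reveals the votes of one example, and repeating it reveals nothing new. The basic case is $r=1$.

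An *instance* is a pool together with a tolerance $E$. A policy *succeeds* if it outputs a labeling of the pool with at most $E$ errors. The labeling need not come from a separator. Let $OPT$ be the least number of queries with which some policy, given one vote per example, succeeds with probability at least $0.99$ for **every** target. Let $OPT_0$ be the least number of noise-free queries with which some policy recovers all labels for every target. We call the instance **$q$-easy**, for $q\ge2$, if

$$\max\{d,\;E,\;OPT,\;OPT_0\}\le q .$$

An *efficient learner* is a randomized polynomial-time algorithm that receives the instance and $q$. It may query sequentially, so our lower bounds hold for every batch size.

## 3. Near-optimal Selection under Noise: Hardness and Guarantees

Our main result is that efficient learners cannot do much better than labeling the whole pool.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. There are constants $c_0,c>0$ with the following property. Suppose an efficient learner, given $\lceil c_0\ln q\rceil$ votes per example, succeeds with probability at least $2/3$ using at most $n/q$ queries, on $q$-easy instances and targets of margin at least $1/q$.*

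1. *If, for some $\delta>0$, it does so whenever $q\le n^\delta$, then NP = RP.*
2. *If it does so whenever $q\le(\log_2 n)^c$, then 3SAT on $v$ variables has a randomized algorithm with running time $2^{O(\sqrt v)}$.*

A learner can ignore extra votes, so the theorem covers $r=1$. Part 1 excludes every label bound of the form $n^{1-\delta'}\,\mathrm{poly}(d,1/\gamma,OPT)$, because such a bound is below $n/q$ once $\delta$ is small enough. The conclusion of part 2 contradicts the randomized Exponential Time Hypothesis.

On our hard pools, the policy that certifies $OPT\le q$ uses only $O(\log n)$ batches. A simple efficient learner also succeeds on them if it queries everything. The hard task is therefore saving labels.

The number of votes in Theorem 1 is optimal up to a constant factor. This follows from known results.

**Proposition 2.** *There is a constant $C_0=C_0(\varepsilon)$ such that, given $\lceil C_0\ln q\rceil$ votes per example, an efficient learner recovers all labels with probability at least $0.9$ using $O(q^2\log q)$ queries, on every $q$-easy instance and target of margin at least $1/q$.*

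*Proof.* Gonen et al. (2013) give a randomized polynomial-time algorithm that recovers all labels of a target with margin $\gamma$, with probability at least $0.95$, from $O(d\log(2/\gamma)\,OPT_0)$ noise-free queries. Answer each query by the majority vote, as in Kääriäinen (2006). Each majority is wrong with probability at most $e^{-r(1-2\varepsilon)^2/2}$, and a union bound completes the proof. ∎

Theorem 1 is prior-free. Our second theorem concerns the Bayesian model behind the sampler of Chen & Krause (2013). Draw $w\sim N(0,I_d)$. A *query rule* is a polynomial-time algorithm that, given a size parameter $m$, fixes $d=\mathrm{poly}(m)$ and adaptively submits rational vectors. Each receives one noisy label. Given the transcript, the posterior density is proportional to

$$e^{-\|w\|^2/2}\,\big(\varepsilon/(1-\varepsilon)\big)^{\#\text{mistakes of }w}.$$

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and assume that one-way functions exist. There is a query rule such that, for every randomized polynomial-time algorithm that receives the transcript, the expected total variation distance between its output and the posterior law of $(\operatorname{sign}w_i)_i$ tends to $1$ as $m\to\infty$.*

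This rule synthesizes its own queries and is not the greedy rule. The theorem excludes a general sampling guarantee of the kind available without noise. A cryptographic assumption is needed, because an efficiently generated distribution whose posterior is hard to sample yields a one-way function (Impagliazzo & Luby, 1989).

The proofs are in the appendices. The idea behind Theorem 1 is that noise can hide a satisfying assignment while leaving fractional solutions exposed. The target encodes a solution of the linear relaxation of a formula. This solution selects one of many *needles*, which the learner must find. If the solution is fractional, averaging many noisy labels reveals the needle. If it is integral, those labels are almost independent of the solution. An unbounded policy handles this second case by solving the formula, and we show that an efficient learner would have to solve it too.

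## 4. Construction Details

Let $\varphi$ be a 3-CNF formula with at most $m$ variables and at most $m$ clauses, where $m$ is large. Suppose it has exactly one satisfying assignment $\xi$. Let $3\le\ell\le m$, and let $R$ be a matrix over $\mathbb F_2$ with $\ell$ rows and one column per variable. Put $J=2^\ell$ and $j^*=R\xi$. The construction uses $\varphi$ and $R$, but not $\xi$.

**The formula.** We write each equation $p=p'\oplus z$ as the four clauses that forbid its violating assignments. Extend $\varphi$ by *address variables* $u_1,\dots,u_\ell$ and by partial sums, with clauses forcing $u$ to equal $R$ times the original assignment. The result has $M\le 3m^2$ variables, called *primary*. It has a unique satisfying assignment, in which $u=j^*$. Set

$$r=\lceil\ln m\rceil,\qquad s=\lceil m(2\varepsilon)^{-2r}\rceil,\qquad C=\lceil mMs/(1-2\varepsilon)^2\rceil .$$

For every primary variable $t$ and every $a\in[\ell]$, add $C$ *chains of type $a$*. A chain has fresh *shares* $z_1,\dots,z_s$ and fresh variables $p_2,\dots,p_{s-1}$. Its equations are $p_i=p_{i-1}\oplus z_i$ for $2\le i\le s$, where $p_1=z_1$ and $p_s=t$. Thus the shares have parity $t$. Call the full formula $\Phi$.

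**Coordinates.** A target has one coordinate $w_t$ for each variable $t$ of $\Phi$, and one further coordinate $w_0$. Let $d$ be the number of coordinates, and set

$$\tau=\frac1{24s},\qquad \sigma=\frac{\tau}{4\ell},\qquad \mu=\frac\sigma7,\qquad \kappa=\frac{\tau}{4d},\qquad T=\frac{217\,\ell J}{\mu\kappa}.$$

We identify an example with its linear form in $w$. For a bit $b$, let $\Delta(t,b)$ be the form $w_t$ if $b=0$, and $w_0-w_t$ if $b=1$. It represents the literal "$t\ne b$".

Let $\mathcal F$ consist of the form $w_0$, the form $L+\sigma w_0$ for each literal $L$, and the form $\sum_{L\in K}L-w_0+\sigma w_0$ for each clause $K$. Every member of $\mathcal F$ has $\ell_1$ norm at most $6$.

**Examples.** There are three kinds.

1. *Needles.* For each $j\in\{0,1\}^\ell$, take
$$\nu_j=\tau w_0-\sum_{a}\Delta(u_a,j_a)+\kappa\langle g_j,w\rangle,$$
where the $g_j$ are independent and uniform on $\{1/J,2/J,\dots,1\}^d$.

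2. *Testers.* For each share $z$ in a chain of type $a$, take
$$A_z=w_z-3\tau w_0-(1-6\tau)\Delta(u_a,0),\qquad B_z=w_z-3\tau w_0-(1-6\tau)\Delta(u_a,1).$$

3. *Pencils.* For each ordered pair $f,f'\in\mathcal F$, take $f+\lambda f'$ for all $\lambda\in\{0,1/T,2/T,\dots,2/\mu\}$.

The two testers of an integral share agree. Those of a fractional share disagree in a direction that reveals $u_a$. The pencils locate targets that violate the relaxation, which lets us bound $OPT$ over all separators.

Let $E$ be the number of testers. The pool contains each tester once, and $2E+1$ copies of each needle and each pencil vector. We divide every example by its $\ell_1$ norm, which changes no label. Copies can be made distinct by rescaling them with factors in $[1/2,1]$.

For fixed $\varepsilon$, the quantities $d$, $E$, $|\mathcal F|$, $1/\mu$, $1/\kappa$ and $T/J$ are polynomially bounded in $m$. Hence $J\le n\le J\cdot\mathrm{poly}(m)$, and the pool can be built in time $\mathrm{poly}(m,J)$.

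## 5. Related Work

**Competitive active learning.** The closest results are those of Gonen et al. (2013) and Chen & Krause (2013). Guarantees under noise are known when the hypotheses are listed explicitly (Golovin et al., 2010; Price & Zhou, 2023), or when an empirical risk minimization oracle is available (Katz-Samuels et al., 2021). Esfandiari et al. (2021) and Ghuge et al. (2021) bound the number of batches needed to compete with sequential policies. None of these gives a polynomial-time competitive method for noisy separators on arbitrary pools.

**Noisy linear separators.** Efficient active learners tolerate noise under distributional assumptions such as isotropic log-concavity (Balcan & Feldman, 2013; Awasthi et al., 2017). Hardness is known for adversarial noise (Guruswami & Raghavendra, 2009) and, under a lattice assumption, for Massart noise (Diakonikolas et al., 2022). For uniform random flips, Diakonikolas et al. (2023) prove a quadratic gap in the accuracy dependence of passive learning, for statistical query algorithms and low-degree tests. Theorem 1 concerns active learning, applies to all efficient algorithms, and gives up to an exponential gap from worst-case assumptions.

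**Posterior sampling.** Gupta et al. (2024) derive hardness of posterior sampling from one-way functions by building the function into the prior. In Theorem 3 the prior is a standard Gaussian.

**Techniques.** Hiding a bit as the parity of noisy shares goes back to Wyner (1975) and Chari et al. (1999). The relaxation of parity constraints is that of Feldman et al. (2005), and the needles follow the bad example of Dasgupta (2004). Recovering a witness from short candidate lists is related to Sivakumar (1999). The proof of Theorem 3 uses the multiplication triples of Beaver (1991). Its preparation of resources by postselection is inspired by Knill et al. (2001).

## 6. Conclusions

Unless NP = RP, efficient near-optimal active learning of linear separators does not survive persistent random noise on worst-case pools. Logarithmically many independent votes per example are necessary and sufficient to restore a polynomial guarantee. With fewer votes, a guarantee must restrict the pool, weaken the benchmark, or accept lower accuracy. Two questions remain open: whether the hardness of learning extends to expected cost under a Gaussian prior, and whether posterior sampling is hard after a single nonadaptive batch.

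## A. Proof of Theorem 1

We first show that the pool of Section 4 is easy. We then show that an efficient learner for it reveals $\xi$.

Labels along a pencil are monotone in $\lambda$. Binary search therefore finds all pencil labels from

$$q_0=|\mathcal F|^2\big(2+\lceil\log_2(2T/\mu)\rceil\big)=\mathrm{poly}(m)$$

true labels. The pencil labels partition the targets into at most $2^{q_0}$ *cells*, which do not depend on the $g_j$.

The forms in $\mathcal F$ span the space of linear forms. We can thus scale any target so that $\max_{f\in\mathcal F}|f(w)|=1$, and then $\|w\|_\infty\ge1/6$. Call a target scaled in this way *mixed* if $f^+(w)\ge\mu$ and $f^-(w)\le-\mu$ for some $f^+,f^-\in\mathcal F$.

**Lemma 4.** *(a) If $w$ is mixed, every target in its cell has a positive multiple $w'$ with $\|w-w'\|_\infty\le6/(\mu T)$.*

*(b) If $w$ is not mixed, then $w_0\neq0$, and $y=w/w_0$ satisfies*

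$$L(y)\ge-2\sigma\ \text{ for every literal }L,\qquad \sum_{L\in K}L(y)\ge1-2\sigma\ \text{ for every clause }K.\tag{A.1}$$

*Proof.* (a) Each $f\in\mathcal F$ is a pencil vector, so it has the same label under $w$ and $w'$. Scale $w'$ so that $f^+(w')=f^+(w)=:\alpha\in[\mu,1]$.

Suppose $f(w)\le0$. Under $w$, the label of $f+\lambda f^+$ switches at $\lambda=-f(w)/\alpha\in[0,1/\mu]$. Under $w'$ it switches at $-f(w')/\alpha$. The labels agree on the grid, so these two values differ by at most $1/T$. Hence $|f(w)-f(w')|\le1/T$.

In particular, $\beta=-f^-(w)\in[\mu,1]$ and $\beta'=-f^-(w')$ differ by at most $1/T$, so $0<\beta'\le2$.

Now suppose $f(w)>0$. The pencil $f+\lambda f^-$ shows in the same way that $\rho=f(w)/\beta\le1/\mu$ and $\rho'=f(w')/\beta'$ differ by at most $1/T$. Thus

$$|f(w)-f(w')|\le\rho|\beta-\beta'|+\beta'|\rho-\rho'|\le3/(\mu T).$$

The claim follows because $w_0$ and $w_t+\sigma w_0$ belong to $\mathcal F$.

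(b) Negating $w$ leaves $y$ unchanged, so we may assume that $f(w)>-\mu$ for all $f\in\mathcal F$. The two literal forms of a variable $t$ give $|w_t|\le\mu+(1+\sigma)|w_0|$. Since $\|w\|_\infty\ge1/6$, it follows that $|w_0|\ge1/7$. As $w_0>-\mu$, we have $w_0\ge1/7$. Therefore $f(y)\ge-7\mu=-\sigma$ for all $f\in\mathcal F$, which gives (A.1). ∎

For each cell that contains a mixed target, fix one such target $\bar w$. Call needle $j$ *uncertain* in that cell if $|\nu_j(\bar w)|\le18\ell/(\mu T)$. Since $\|\nu_j\|_1\le3\ell$, Lemma 4(a) shows that every other needle has a constant label on the cell.

**Lemma 5.** *With probability at least $1-2^{1-m}$ over the $g_j$, every cell containing a mixed target has fewer than $q_0+m$ uncertain needles.*

*Proof.* Fix such a cell and a coordinate $i$ with $|\bar w_i|\ge1/6$. Condition on the other coordinates of $g_j$. The $J$ possible values of $\nu_j(\bar w)$ are then at least $\kappa/(6J)$ apart. This exceeds $36\ell/(\mu T)$, so needle $j$ is uncertain with probability at most $1/J$.

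These events are independent over $j$. At least $\Lambda=q_0+m$ of them occur with probability at most $\binom J\Lambda J^{-\Lambda}\le1/\Lambda!\le2^{1-\Lambda}$. Take a union bound over the cells. ∎

Next consider a target that is not mixed, with $y=w/w_0$. Say that an example *fires* if its true label equals $\operatorname{sign}w_0$. It fires if its value at $y$ is positive, and it does not fire if that value is negative. Define

$$D_a=\sum_z\big(\mathbf 1[A_z\text{ fires}]-\mathbf 1[B_z\text{ fires}]\big),$$

where $z$ ranges over the $MCs$ shares in chains of type $a$.

**Lemma 6.** *Suppose that $w$ is not mixed and that a needle $j\ne j^*$ fires. Then for every $a$, we have $D_a\ge C$ if $j_a=0$, and $D_a\le-C$ if $j_a=1$.*

*Proof.* Evaluate all forms at $y$. By (A.1), $\|y\|_\infty\le2$, so $|\kappa\langle g_j,y\rangle|\le\tau/2$. Since $\nu_j\ge0$, we get $\sum_a\Delta(u_a,j_a)\le3\tau/2$. Every term is at least $-2\sigma$. Hence

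$$\Delta(u_a,j_a)\le3\tau/2+2\sigma\ell=2\tau\qquad\text{for all }a.\tag{A.2}$$

Write $\operatorname{fr}(t)=\min\{y_t,1-y_t\}$. We claim that some primary variable has $\operatorname{fr}(t)>1/4$. Otherwise, round every primary variable to the nearest bit. A violated clause on these variables would have literal sum at most $3/4$ at $y$, contradicting (A.1). The rounding is therefore the unique satisfying assignment, and its address is $j^*$. But (A.2) shows that its address is $j$. This proves the claim.

Now consider an equation $p=p'\oplus z$. Let $b'$ and $b''$ be the bits nearest to $y_{p'}$ and $y_z$, and put $b=b'\oplus b''$. Applying (A.1) to the clause that forbids $(p,p',z)=(1-b,b',b'')$ gives

$$1-\Delta(p,b)+\operatorname{fr}(p')+\operatorname{fr}(z)\ge1-2\sigma .$$

Thus $\operatorname{fr}(p)\le\operatorname{fr}(p')+\operatorname{fr}(z)+2\sigma$. Summing along any chain of the variable $t$ from the claim,

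$$1/4<\operatorname{fr}(t)\le\sum_{i=1}^s\operatorname{fr}(z_i)+2\sigma s.$$

Since $s(5\tau+2\sigma)\le6s\tau=1/4$, every chain of $t$ has a share with $5\tau<y_z<1-5\tau$. There are thus at least $C$ such shares of each type.

For a share of type $a$, we have $A_z=y_z-\theta$ and $B_z=y_z-(1-\theta)$, where $\theta=3\tau+(1-6\tau)y_{u_a}$. If $j_a=0$, then (A.2) gives $\theta\le5\tau$. So $A_z$ fires whenever $B_z$ does, and only $A_z$ fires when $5\tau<y_z<1-5\tau$. This gives $D_a\ge C$. If $j_a=1$, the roles of the two testers are exchanged. ∎

**Lemma 7.** *On the event of Lemma 5, $OPT$ and $OPT_0$ are at most $\mathrm{poly}(m)$.*

*Proof.* To *read* a needle or pencil vector, query all its copies and take the majority. The policy is as follows.

1. Query all testers. Find the target's cell by binary search, reading at most $q_0$ pencil vectors.
2. If the cell contains a mixed target, read its uncertain needles. The cell determines all other needle labels.
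3. Otherwise, compute $j^*$ by exhaustive search. The cell determines $\operatorname{sign}w_0$. Compute $\hat D_a$ as $D_a$ is defined, using votes in place of true labels. Set $\hat j_a=0$ if $\hat D_a>0$, and $\hat j_a=1$ otherwise. Read needles $j^*$ and $\hat j$, and declare that no other needle fires.

This takes $\mathrm{poly}(m)$ queries. If the binary searches run in parallel, it takes $O(\log n)$ batches. Each reading is wrong with probability $e^{-\Omega(m)}$, so all are correct with probability $1-o(1)$.

In step 3, suppose that a needle $j\ne j^*$ fires. The statistic $\hat D_a$ is a sum of $2MCs$ independent terms, each with range $1$, and its mean is $(1-2\varepsilon)D_a$. By Lemma 6 and Hoeffding's inequality,

$$P(\hat j_a\ne j_a)\le\exp\big(-(1-2\varepsilon)^2C/(Ms)\big)\le e^{-m}.$$

Lemma 6 also shows that there is at most one such $j$. So with probability $1-o(1)$, every needle that fires is read.

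In both cases, only the $E$ testers can be mislabeled, and the policy succeeds. With noise-free labels the same policy recovers every label. ∎

Call a target *integral* if $w_0=1$ and its other coordinates form a satisfying assignment of $\Phi$. Before normalization, an integral target has the following values:

- Each pencil vector $f+\lambda f'$ has value at least $\sigma(1+\lambda)$.
- Needle $j^*$ has value at least $\tau/2$, and every other needle has value at most $-1/2$.
- Both testers of a share $z$ have absolute value at least $3\tau$, and they are positive exactly when $w_z=1$.

Integral targets therefore have margin $1/\mathrm{poly}(m)$. In a uniformly random integral target, the chains are independent, and the shares of each chain are uniform subject to their parity.

**Lemma 8.** *For a uniformly random integral target and $r$ votes per example, the joint law of all tester votes is within total variation distance $o(1)$ of the law obtained from independent uniform shares.*

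*Proof.* Let $P_b$ be the law of the $2r$ votes on a share with value $b$. A vote can be generated by replacing the true label with a fair coin with probability $2\varepsilon$. Hence $\Gamma=(P_0-P_1)/2$ satisfies $\|\Gamma\|_1\le1-(2\varepsilon)^{2r}$.

Put $\bar P=(P_0+P_1)/2$. The votes on a chain of parity $b$ have law

$$2^{-s}\sum_{z\in\{0,1\}^s}\big(1+(-1)^{b+\sum_i z_i}\big)\bigotimes_iP_{z_i}=\bar P^{\otimes s}+(-1)^b\,\Gamma^{\otimes s}.$$

The first term is the law under independent shares. The second has $\ell_1$ norm at most $\exp(-s(2\varepsilon)^{2r})\le e^{-m}$. Sum over the $M\ell C=\mathrm{poly}(m)$ chains. ∎

We use two published results.

- **Isolation** (Valiant & Vazirani, 1986). In randomized polynomial time, one can add $O(v)$ parity constraints to a satisfiable formula on $v$ variables so that, with probability $\Omega(1/v)$, exactly one satisfying assignment remains. Using partial sums, these constraints take $O(v^2)$ clauses of width at most three and preserve uniqueness.
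- **List decoding** (Goldreich & Levin, 1989). Suppose a randomized algorithm predicts $\langle\rho,\xi\rangle$ for uniform $\rho\in\mathbb F_2^v$ with probability at least $1/2+\zeta$. Then, with $\mathrm{poly}(v,1/\zeta)$ calls and time, one can produce a list that contains $\xi$ with probability at least $1/2$.

*Proof of Theorem 1.* Choose an integer $c_1=c_1(\varepsilon)$ so that $q=m^{c_1}$ bounds $d$, $E$, the costs in Lemma 7, the inverse margin of integral targets, and $8n/J$. Put $c_0=1/c_1$, so that $\lceil c_0\ln q\rceil=r$. With probability $1-o(1)$ the instance is $q$-easy. Suppose that $\ell$ is chosen so that the learner's guarantee applies. The learner then makes at most $n/q\le J/8$ queries. We stop it if it exceeds this budget or its time bound.

*Simulation.* Run the learner on the following labels, adding independent noise. All pencil vectors are positive, all needles are negative, and the testers follow independent uniform shares. This requires no knowledge of $\xi$.

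List every needle of which the learner queries a copy. Add the first needle, if any, for which its output labels most copies positive. The list has at most $J/8+1\le J/4$ entries.

By Lemma 8, we can couple this run with a real run on a random integral target. Except with probability $o(1)$, the two runs agree until a copy of needle $j^*$ is queried. If that happens, $j^*$ is on the list. If it does not happen and the real run succeeds, its output has at most $E$ errors. It is then correct on a majority of the $2E+1$ copies of every needle, so $j^*$ is again on the list.

The list thus contains $j^*$ with probability at least $2/3-o(1)\ge1/2$. Output a uniformly random entry $\tilde j$, or an arbitrary string if the list is empty. For every $R$, we have $P(\tilde j=R\xi)\ge2/J$.

*Recovering the assignment.* Given a uniform $\rho$, draw a uniform nonzero $\alpha\in\mathbb F_2^\ell$. Draw $R$ uniformly subject to $\alpha^{\mathsf T}R=\rho^{\mathsf T}$, run the simulation, and predict $\langle\alpha,\tilde j\rangle$.

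Overall, $R$ is uniform and independent of $\alpha$. The prediction equals $\langle\rho,\xi\rangle$ when $\tilde j=R\xi$. Otherwise it does so with probability $(J/2-1)/(J-1)$. With $p=P(\tilde j=R\xi)\ge2/J$, its success probability is

$$\frac12+\frac{pJ-1}{2(J-1)}\ \ge\ \frac12+\frac1{2J}.$$

List decoding, followed by checking each candidate against $\varphi$, finds $\xi$ in time $\mathrm{poly}(m,J)$ with probability at least $1/2$.

*Choice of parameters.* Start from a 3SAT instance on $v$ variables, with duplicate clauses removed. Apply isolation and take $m=v^4$.

For part 1, take $\ell=\lceil\delta^{-1}\log_2q\rceil$. Then $q\le J^\delta\le n^\delta$ and $J=\mathrm{poly}(v)$. Repeating the procedure $O(v)$ times, and accepting only verified assignments, places 3SAT in RP.

For part 2, take $\ell=\lceil\sqrt v\,\rceil$ and $c=8c_1$. Then $q\le\ell^{c}\le(\log_2n)^c$, and the running time is $2^{O(\sqrt v)}$. ∎

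## B. Proof of Theorem 3

Notation in this section is independent of Section 4. Let $f$ be a one-way function on $m$ bits, computed by a polynomial-time constructible circuit with XOR gates, AND gates and constants. Let $S\ge m$ be a polynomial bound on its number of gates and outputs. Take a power of two $B\in[S^3,2S^3)$, and set

$$W=4S+2B,\qquad \eta=\frac1{4W},\qquad N=m+9S+3S\log_2B,\qquad p_0=\frac{\eta}{2m^3}.$$

The query rule uses the noise to create hidden bits and then evaluates $f$ on them. A repeated question is submitted as a new example, which can be made distinct by rescaling.

**Stage 1: hidden bits.** Index the coordinates from $0$. Learn $\operatorname{sign}w_0$ by a majority of $m$ queries. Once it is known, any affine inequality in the ratios $\rho_i=w_i/w_0$ can be asked as a query. Call coordinate $i\ge1$ *pure* if $1<|\rho_i|<1+\eta$.

For each $i\ge1$, ask $r$ times whether each of the following holds:

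$$\rho_i>-1-\eta,\qquad \rho_i<-1,\qquad \rho_i>1,\qquad \rho_i<1+\eta .$$

Here $r=O(\log m)$ is chosen so that $(\varepsilon/(1-\varepsilon))^r\le p_0/(mN)$. *Accept* the coordinate if all $4r$ answers are yes.

Almost surely, exactly one of the four statements is false for a pure coordinate, and exactly two are false otherwise. The respective acceptance probabilities are

$$\pi_1=\varepsilon^r(1-\varepsilon)^{3r},\qquad \pi_2=\pi_1\big(\varepsilon/(1-\varepsilon)\big)^r .$$

Take $d=1+\lceil mN/(p_0\pi_1)\rceil=\mathrm{poly}(m)$, and keep the first $N$ accepted coordinates. The rule stops if there are too few.

With probability $1-o(1)$, we have $1/m\le|w_0|\le\sqrt{\ln m}$. Given such a $w_0$, the coordinates are independent, and each is pure with probability at least $2(\eta/m)\,m^{-2}/\sqrt{2\pi}\ge p_0$. So at least $mN$ are accepted in expectation, and an accepted coordinate is impure with probability at most $1/(mN)$. Hence, with probability $1-o(1)$, the sign of $w_0$ is read correctly and we keep $N$ coordinates, all pure.

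For a kept coordinate put $b_i=\mathbf 1[\rho_i>0]$. Acceptance fixes the answers on that coordinate, and its probability depends only on $|\rho_i|$. Therefore the $b_i$ are independent fair bits given $w_0$, all the $|\rho_i|$, and the transcript so far.

Purity gives $|(1+\rho_i)/2-b_i|<\eta/2$. For integers $k$ and $c_i$ with $\sum_i|c_i|\le W$, it follows that

$$\sum_ic_ib_i>k+\tfrac12\quad\Longleftrightarrow\quad\sum_ic_i\frac{1+\rho_i}2>k+\tfrac12 .$$

All remaining questions have this form, and each is decided by a majority of $m$ queries. Up to total variation distance $o(1)$, the rest of the run is therefore an experiment on $N$ fair bits that are independent of Stage 1. In it, all majorities are correct with probability $1-o(1)$.

**Stage 2: triples.** Take $3S$ disjoint triples $(\alpha,\beta,\chi)$ of fresh bits. For each, ask the two questions that decide whether $0\le\alpha+\beta-2\chi\le1$. This condition is equivalent to $\chi=\alpha\beta$. With probability $1-o(1)$ at least $S$ triples pass, and we keep the first $S$. Given the true answers, their pairs $(\alpha,\beta)$ are independent and uniform.

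**Stage 3: evaluation.** Take $m$ fresh bits as the input $x$. Call these and the kept triples the *data bits*. There are at most $4S$ of them.

To *open* the parity of a set $I$ of data bits, form an integer $Y$, uniform on $\{0,\dots,B-1\}$, from $\log_2B$ fresh bits. Then determine

$$Z=\sum_{i\in I}b_i+2Y$$

by comparing it with $k+\frac12$ for all $0\le k<W$. The parity is $Z\bmod2$. Given the data bits and the past, $Z$ is within total variation distance $2S/B$ of that parity plus $2Y$.

We maintain every wire of the circuit as a known affine function of the data bits over $\mathbb F_2$. XOR gates and constants need no queries. For an AND gate with inputs $u$ and $v$, take an unused triple and open $u'=u\oplus\alpha$ and $v'=v\oplus\beta$. Then

$$uv=\chi\oplus u'\beta\oplus v'\alpha\oplus u'v'$$

is again a known affine function. Finally, open the output wires. There are at most $3S$ openings, so $N$ bits suffice.

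**Inverting $f$.** The bits opened at AND gates are independent, uniform and independent of $x$. Given only $f(x)$ for a uniform $x$, we can therefore simulate the transcript as follows.

Run Stages 1 and 2 with a freshly drawn target, generated to polynomially many bits of precision. In Stage 3, use fair coins for the bits opened at AND gates, and use $f(x)$ for the outputs. For each opening, set $Z$ to the required parity plus $2Y$ for a fresh $Y$. Answer the comparisons according to $Z$, adding noise. The pair consisting of $f(x)$ and the transcript is within total variation distance $6S^2/B+o(1)=o(1)$ of its real law.

Given the transcript, a sign vector determines a candidate input $x'$, since $b_i=1$ exactly when $w_i$ and $w_0$ have the same sign. An exact posterior sample has the same joint law with the transcript as the true target. So, with probability $1-o(1)$, its candidate satisfies $f(x')=f(x)$, the value opened in the transcript.

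Suppose a polynomial-time sampler has expected total variation distance at most $1-\zeta$ from the posterior, for a constant $\zeta>0$ and infinitely many $m$. On real transcripts, its candidate is a preimage with probability at least $\zeta-o(1)$. The same then holds on simulated transcripts. This inverts $f$ with constant probability for infinitely many $m$, a contradiction. ∎
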